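\documentclass[12pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\pitchfork}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Zp}{\mathbb Z_p}
\newcommand{\Qp}{\mathbb Q_p}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\acal}{\mathcal A}
\newcommand{\mcal}{\mathcal M}
\newcommand{\wcal}{\mathcal W}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\noindent{\Large\bf Polynomial regressions keep the dependences\\[1mm] of their linear parts}\\[4mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\em\noindent{\bf ABSTRACT}: We study sequences of regressions with Gaussian noise that contain squared terms, interactions, random slopes or any other polynomial terms. Linearizing at the point where all noise is zero gives a Gaussian system, the linear companion. We prove that every conditional independence of the polynomial system holds in its companion, whatever the size of the nonlinear terms and of the noise. Thus each dependence found by linear path analysis is present in the nonlinear system, and the system is traceable and faithful to its regression graph whenever the companion is faithful. No set of nonlinear coefficients has to be excluded. We prove also that the distribution of any subset of the variables determines their covariance matrix in the companion, so that identification results for linear systems with hidden variables carry over. The proofs reduce moments modulo large primes.}

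\section{Introduction and motivation}

\head{Linear systems as a guide to nonlinear ones.}
In a linear Gaussian system, a dependence can be computed by adding up contributions of paths; see Wright (1934). A dependence suggested by the graph is absent only if these contributions cancel. Fitted regressions, however, often contain squared terms and interactions, and effects may vary between individuals. After marginalizing and conditioning, the densities then have in general no closed form.

Wermuth (2012) introduced {\bf\em traceable regressions} to carry the tracing of paths over to such situations. They are defined by independence properties shared with regular Gaussian distributions, and their graphs are transformed by a calculus modelled on linear systems. Her discussion names, as its first open question, conditions under which a given distribution is traceable. Behind it lies a basic issue. If the linear calculation shows a dependence, can nonlinear terms remove it?

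\head{Earlier results on dependence.}
One line of work assumes properties such as composition and singleton transitivity, and derives dependences from them; see Pe\~na (2007, 2013). Sadeghi (2017) characterizes faithfulness by properties of this kind. For a given nonlinear system, verifying them requires knowledge of its independences. A second line shows that unfaithful distributions are atypical; see Spirtes, Glymour and Scheines (1993), Meek (1995) and, for nonparametric classes, Boeken, Forr\'e and Mooij (2024). These results do not say whether a particular system is among the exceptions.

Cancellations themselves have been studied for Gaussian systems by Drton et al.\ (2024). For nonparametric systems, Vollmer et al.\ (2026) describe cancellations that hold at every value of the noise by zeros of a Jacobian matrix. They also give examples of independences that arise only after averaging over the noise and escape this description.

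\head{Results of this paper.}
We show that the answer to the question above is no for all polynomial regressions with Gaussian noise. Let $Y=P(w)$, with $P$ a polynomial map and $w$ a standard Gaussian vector, and let $Y^\circ$ be the linearization of $Y$ at $w=0$. Provided that $Y^\circ_c$ is regular,
\[
 Y_a\ci Y_b\mid Y_c\quad\Longrightarrow\quad Y^\circ_a\ci Y^\circ_b\mid Y^\circ_c .
\]
The implication is exact. The noise need not be small, and $Y^\circ$ may be a poor approximation to $Y$. Nonlinear terms can remove a correlation, or all dependence of a conditional mean, but they cannot produce an independence. In addition, the distribution of $Y$ determines that of $Y^\circ$, although it does not determine $P$. Both statements fail for analytic regression functions.

For empty $c$ and polynomials of degree two, the implication is contained in Laha (1956). For empty $c$ and higher degrees, it is one of the consequences predicted by the unlinking conjecture, which says that independent polynomials depend on disjoint sets of coordinates after a rotation; see Kagan, Linnik and Rao (1973) and Malicet et al.\ (2016). That conjecture is neither used nor proved here. Recovery of $P$ from the distribution of $Y$ is treated by Chen et al.\ (2023) for quadratic and low-rank maps under nondegeneracy conditions. We know of no earlier version of our results for arbitrary polynomials, or for conditional independence.

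\head{Sources of the method.}
A conditional independence is turned into a linear differential equation for the moment series, and this equation is reduced modulo a prime. Reduction of factorial and Gaussian moments modulo primes was used by van den Essen, Wright and Zhao (2011) and Derksen, van den Essen and Zhao (2017). The idea that a differential system in characteristic $p$ detects the stationary points of an exponent belongs to the theory of $p$-curvature and $p$-supports; see Katz (1970), Kontsevich (2009) and Bitoun (2019). What we need of it is proved below.

\head{Structure of the paper.}
Section 2 contains the definitions and the two main theorems. Section 3 applies them to tracing paths and to hidden variables. Section 4 gives examples that mark the limits of the theorems, and Section 5 contains their proofs. We close with a short discussion.

\section{Definitions and terminology}

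\head{Regression graphs.}
The node set of a regression graph $G$ is split as $N=(u,v)$ into responses and context variables. The responses are arranged in ordered blocks. Dashed lines couple responses within a block, and full lines couple context nodes. Arrows point to a response $i$ from its parents, ${\rm pa}(i)$, which lie in $v$ or in blocks generated earlier.

For disjoint $a,b,c\subseteq N$, we write $a\ci b\mid c$ for conditional independence and $a\dep b\mid c$ for its negation, and we omit union signs. The {\bf\em anterior set} of $c$ is the smallest set containing $c$ that is closed under taking parents and full-line neighbours. An inner node of a path is a {\bf\em collision node} if each of its two edges is a dashed line or an arrow pointing to it. A path is {\bf\em active} given $c$ if its collision nodes are in the anterior set of $c$ and its other inner nodes are outside $c$. The graph {\bf\em implies} $a\ci b\mid c$ if there is no active path between $a$ and $b$ given $c$.

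A distribution is {\bf\em faithful} to $G$ if its independences are exactly those implied by $G$. It is {\bf\em traceable} if it is generated over a graph in which every edge represents a dependence, and has the composition, intersection and singleton transitivity properties, so that each {\sf V} of the graph induces a dependence; see Wermuth (2012). Regular Gaussian distributions have these three properties.

\head{Polynomial vectors and their companions.}
A {\bf\em polynomial vector} is $Y=P(w)$, where $w$ is a standard Gaussian vector of any finite dimension and $P$ is a real polynomial map. Every subvector is again a polynomial vector.

\begin{defn} {\bf Linear companion and profile.}
Let $J$ be the Jacobian matrix of $P$ at $0$. The reference point of $Y$ is $y^*=P(0)$. Its linear companion is $Y^\circ=y^*+Jw$, with covariance matrix $\Sigma=JJ\T$. The profile of a subvector $Y_o$ is
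\[
 D_o(y_o)=\min\{\tfrac12|w|^2: P_o(w)=y_o\}.
\]
\end{defn}

In general, $y^*$ and $\Sigma$ are not the mean and the covariance matrix of $Y$. When $\Sigma_{oo}$ is invertible, $D_o$ is analytic near $y_o^*$ and has there the Hessian matrix $\Sigma_{oo}^{-1}$ at $y_o^*$; see Lemma 2. We write $\Sigma_{ab|c}=\Sigma_{ab}-\Sigma_{ac}\Sigma_{cc}^{-1}\Sigma_{cb}$.

\begin{defn} {\bf Polynomial regressions.}
A sequence of polynomial regressions over $G$ is given by
\begin{equation}\label{model}
 Y_i=g_i(Y_{{\rm pa}(i)},Z_i)+\varepsilon_i,\qquad i\in u,
\end{equation}
with real polynomials $g_i$ and mutually independent Gaussian vectors $Y_v$, $\varepsilon_u$ and $Z_i$, $i\in u$. Here $Y_v$ is regular with zero concentrations for pairs without a full line, $\varepsilon_u$ is regular with mean zero and zero covariances for pairs without a dashed line, and each $Z_i$ is standard.
\end{defn}

The $Z_i$ allow for random slopes, nonconstant variances and skewed residuals. Substitution in \eqref{model} shows that $Y_N$ is a polynomial vector. Its reference point results by putting $Y_v$ at its mean and all $Z_i,\varepsilon_i$ at zero. In deviations from $y^*$, the companion has the same context variables and
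\begin{equation}\label{comp}
 Y_i^\circ=\sum_{k\in{\rm pa}(i)}\beta_{ik}Y_k^\circ+\eta_i,\qquad
 \beta_{ik}=\frac{\partial g_i}{\partial y_k},\qquad
 \eta_i=\varepsilon_i+\frac{\partial g_i}{\partial z_i}Z_i,
\end{equation}
with derivatives taken at $(y^*,0)$. This is a regular linear Gaussian system over $G$. Terms of order two or more in $(y-y^*,z)$ may be changed at will without changing the companion.

\begin{lem} {\bf Markov property.}
A sequence of polynomial regressions over $G$ satisfies every independence implied by $G$.
\end{lem}

\begin{proof}
Let $S$ be the anterior set of $abc$. The density of $Y_S$ is the Gaussian density of $Y_{S\cap v}$ times one factor for each dashed-line component $C$ of the subgraph induced by $S\cap u$. This factor is the Gaussian density of the residuals $y_i-g_i$, $i\in C$, averaged over the $Z_i$, so it involves only $C$ and its parents. Hence the density factorizes over the undirected graph on $S$ that couples two nodes if they are adjacent or joined within $S$ by a path of collision nodes. By Richardson and Spirtes (2002), Theorem 3.18, $G$ implies $a\ci b\mid c$ exactly when $c$ separates $a$ from $b$ in this undirected graph.
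\end{proof}

\head{The main results.}
The first theorem shows that the companion is a feature of the distribution, not of the equations chosen to represent it.

\begin{thm} {\bf The distribution determines the companion.}
Two polynomial vectors with the same moments have the same reference point $y^*$ and the same matrix $\Sigma$. If $\Sigma$ is invertible, their profiles agree near $y^*$. The degrees and the numbers of noise variables of the two vectors may differ.
\end{thm}

\begin{thm} {\bf The companion inherits every independence.}
Let $Y$ be a polynomial vector with $a\ci b\mid c$.
\begin{enumerate}
\item[$(i)$] If $\Sigma_{cc}$ is invertible, or $c$ is empty, then $\Sigma_{ab|c}=0$.
\item[$(ii)$] If $\Sigma_{oo}$ is invertible for $o=abc$, then near $y_o^*$ the profile $D_o$ is the sum of a function of $(y_a,y_c)$ and a function of $(y_b,y_c)$.
\end{enumerate}
\end{thm}

For the regressions of Definition 2, both invertibility conditions always hold.

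\section{Applications and illustrations}

\head{Tracing paths.}
Write $\mathcal I(\cdot)$ for the set of independence statements of a graph or of a distribution.

\begin{coro} {\bf Traceable polynomial regressions.}
For every sequence of polynomial regressions over $G$,
\[
 \mathcal I(G)\ \subseteq\ \mathcal I(Y_N)\ \subseteq\ \mathcal I(Y_N^\circ).
\]
If the companion is faithful to $G$, then the sequence is faithful to $G$ and traceable, for all values of its nonlinear coefficients.
\end{coro}

\begin{proof}
The inclusions are Lemma 1 and Theorem 2$(i)$. With a faithful companion they are equalities. Then every edge is a dependence, and $Y_N$ has the independence structure of a regular Gaussian distribution.
\end{proof}

Thus an independence not implied by the graph can occur only if the linear path contributions at the reference point add up to zero. The condition involves finitely many minors of $\Sigma$, and no integration. Since one-to-one transformations of single variables do not affect independences, the corollary covers also regressions that are polynomial on, say, a logarithmic scale.

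We say that a sequence {\bf\em has main effects} if every edge of $G$ has a nonzero parameter in \eqref{comp}: a coefficient for an arrow, a residual covariance for a dashed line, and a concentration for a full line.

\begin{coro} {\bf Dependences implied by a graph.}
A dependence $a\dep b\mid c$ holds in all sequences of polynomial regressions over $G$ with main effects if and only if it holds in all linear Gaussian ones.
\end{coro}

\begin{proof}
Linear systems are polynomial, which gives one direction. Theorem 2$(i)$ gives the other.
\end{proof}

So every graphical criterion for dependence that is sound for Gaussian systems, such as those of Pe\~na (2007, 2013), is sound for polynomial regressions with main effects. Composition and singleton transitivity need not be verified for the nonlinear system.

\head{Hidden variables.}
Suppose that only $Y_o$ is observed.

\begin{coro} {\bf Identification.}
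Suppose that a quantity is determined by the covariance matrix of the observed variables within some class of linear Gaussian systems. Then, among all sequences of polynomial regressions with companions in this class, its value for the companion is determined by the distribution of $Y_o$.
\end{coro}

\begin{proof}
By Theorem 1, the distribution of $Y_o$ determines $\Sigma_{oo}$.
\end{proof}

This applies to instrumental variables and to factor models, for instance. The hidden variables may interact with the observed regressors in any polynomial way, of unknown degree.

\head{Example I: indirect confounding.}
We take the graph for sequential treatments discussed by Wermuth (2012), with continuous variables. Node 1 is the final outcome, 2 the recent treatment, 3 an intermediate outcome, 4 the past treatment and 5 an unobserved health status. Let the regressions be arbitrary polynomials with companion
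\[
 Y_1^\circ=\lambda Y_2^\circ+\delta Y_4^\circ+\gamma Y_5^\circ+\eta_1,\qquad
 Y_2^\circ=\nu Y_3^\circ+\eta_2,\qquad
 Y_3^\circ=\alpha Y_4^\circ+\beta Y_5^\circ+\eta_3 .
\]
Here $\eta_1,\eta_2,\eta_3,Y_4^\circ,Y_5^\circ$ are independent, with variances $\omega_1,\dots,\omega_5$. In the regression of $Y_1^\circ$ on $Y_2^\circ,Y_3^\circ,Y_4^\circ$, the coefficient of $Y_2^\circ$ is $\lambda$ and that of $Y_4^\circ$ is
\begin{equation}\label{conf}
 \delta-\alpha\beta\gamma\,\omega_5/(\beta^2\omega_5+\omega_3).
\end{equation}
Whenever \eqref{conf} is nonzero, $1\dep4\mid\{2,3\}$ in the nonlinear system. In particular, if $\delta=0$ and $\alpha\beta\gamma\neq0$, no choice of nonlinear terms removes the dependence induced by the path $1,5,3,4$.

Moreover, $\lambda$ and $\delta=(\Sigma_{14}-\lambda\Sigma_{24})/\Sigma_{44}$ are functions of $\Sigma_{oo}$ for $o=\{1,2,3,4\}$. So both treatment effects at the reference point are determined by the observed distribution, even if the health status modifies them.

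\head{When the linear contributions cancel.}
Part $(ii)$ of Theorem 2 can show a dependence that the companion misses. Put $x=(y_N-y^*,z)$. By \eqref{model}, $x$ and $w$ are polynomial functions of each other, so $Q(x)=\frac12|w|^2$ is a polynomial. Write it as $Q_2+Q_r$ plus terms of degree above $r$, with $Q_j$ homogeneous of degree $j$ and $r\ge3$. Let $\hat x$ be the linear least-squares prediction of $x$ from $y_o$ in the companion.

\begin{coro} {\bf The first nonlinear term.}
If $a\ci b\mid c$ and $o=abc$, then $Q_r(\hat x)$, as a polynomial in $y_o-y_o^*$, has no monomial that involves both a variable in $a$ and a variable in $b$.
\end{coro}

\begin{proof}
Put $\tau=|y_o-y_o^*|$. For given $y_o$, the point $\hat x$ minimizes the positive definite form $Q_2$. A minimizer $x$ of $Q$ has $Q(x)\le Q(\hat x)=O(\tau^2)$, so $w$ and $x$ are $O(\tau)$. Stationarity then gives $x-\hat x=O(\tau^{r-1})$. Since $2r-2\ge r+1$,
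\[
 D_o(y_o)=Q_2(\hat x)+Q_r(\hat x)+O(\tau^{r+1}).
\]
By Theorem 2$(ii)$, the Taylor series of $D_o$ has no monomial of the stated type.
\end{proof}

\head{Example II: an interaction undoes a cancellation.}
In Example I, let $y^*=0$ and $\gamma\ne0$, let \eqref{conf} vanish, and let there be no $Z_i$. Suppose that the only nonlinear term is $\kappa Y_4Y_5$ in the regression for $Y_1$. Then
\[
 Q_3=-\kappa\,y_4y_5(y_1-\lambda y_2-\delta y_4-\gamma y_5)/\omega_1 .
\]
The coefficient $\rho$ of $y_1$ in the prediction of $y_5$ satisfies $0<\gamma\rho<1$. The monomial $y_1^2y_4$ has the coefficient $-\kappa\rho(1-\gamma\rho)/\omega_1$ in $Q_3(\hat x)$. Hence $1\dep4\mid\{2,3\}$ for every $\kappa\ne0$.

\section{Violating the assumptions}

In the first three examples, $Y_3=\varepsilon_3$ and $Y_2=Y_3+\varepsilon_2$, with independent standard Gaussian $\varepsilon_1,\varepsilon_2,\varepsilon_3$.

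\head{Conditional means in place of distributions.}
Let $Y_1=Y_2+Y_2^3-4Y_3-Y_3^3+\varepsilon_1$. Then $\E(Y_1\mid Y_3)=0$, while $\Sigma_{13}=-3$. So the dependence guaranteed by Theorem 2 need not show in a correlation or in a regression function.

\head{Analytic regression functions.}
With $\Phi$ the standard Gaussian distribution function, let
\[
 Y_1=\sin\{2\pi\Phi(Y_2-Y_3)+Y_3\}+\varepsilon_1 .
\]
The ang $2\pi\Phi(\varepsilon_2)$ is uniform and independent of $Y_3$, so $1\ci3$. Nevertheless $\Sigma_{13}=-1$. Dropping the last $Y_3$ inside the sine leaves the distribution of $(Y_1,Y_3)$ unchanged and gives $\Sigma_{13}=0$. Thus both theorems fail for entire functions. A uniform phase is used in a similar way by Vollmer et al.\ (2026), Example 13.

\head{Approximate independence.}
The last regression function is a mean-square limit of polynomials with the same value and gradient at zero. Indeed, the polynomial multiples of $y_2^2+y_3^2$ are dense. To see this, let $h$ be orthogonal to all of them. Then $(y_2^2+y_3^2)h$ times the Gaussian density has an entire Fourier transform with all derivatives zero at the origin, so $h=0$.

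Because $\varepsilon_1$ is added, the approximating distributions converge in total variation. So, with $\Sigma_{13}=-1$ fixed, the dependence of $Y_1$ and $Y_3$ can be made arbitrarily weak by increasing the degree, although it never vanishes.

\head{A singular conditioning set, and the converse.}
For $Y=(w_1+w_3,\,w_2+w_3,\,w_3^3)$, we have $1\ci2\mid3$, but $Y_3^\circ=0$ and $\Sigma_{12}=1$. So the condition on $\Sigma_{cc}$ is needed. For $Y=(w_1+w_3^2,\,w_2+w_3^2)$, the profile near zero is $(y_1^2+y_2^2)/2$, but $1\dep2$. So neither part of Theorem 2 has a converse.

\section{Transforming moment series}

We start with a calculation that shows why primes enter. Let $P$ have integer coefficients and $P(0)=0$, and let $p$ be an odd prime. A monomial containing some $w_l^p$ has expectation divisible by $p$. Also, $\E(w_l^{2p})\equiv-p$ modulo $p^2$, and $P_i(w)^p\equiv P_i(w_1^p,w_2^p,\dots)$ modulo $p$. It follows that
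\[
 \E(Y_i^p)\equiv0\pmod p,\qquad \E(Y_i^pY_k^p)\equiv-p\,\Sigma_{ik}\pmod{p^2}.
\]
If $i\ci k$, then every odd prime divides $\Sigma_{ik}$, and $\Sigma_{ik}=0$. The rest of this section extends this argument to real coefficients and to conditioning.

\head{Two series attached to a polynomial vector.}
Let $Y=P(w)$ have $n$ components, let $s=(s_1,\dots,s_n)$, and write $\partial_j=\partial/\partial s_j$. The {\bf\em moment series}
\[
 M(s)=\E\,e^{s\cdot P(w)}=\sum_\alpha \E(Y^\alpha)\,s^\alpha/\alpha!
\]
is treated as a formal power series; it usually diverges. The second series is the stationary value of $s\cdot P(w)-\frac12|w|^2$. Put
\[
 F(w,s)=w-\sum_js_j\nabla P_j(w).
\]
The equation $F=0$ has a unique solution $\hat w(s)$ near the origin. It is analytic, and iterating the equation shows that its Taylor coefficients lie in the ring generated by the coefficients of $P$. Define
\[
 K(s)=s\cdot P(\hat w(s))-\tfrac12|\hat w(s)|^2,
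\]
and denote partial derivatives of $K$ by subscripts. By stationarity, and since $\hat w=J\T s+O(|s|^2)$,
\begin{equation}\label{Kj}
 K_j(s)=P_j(\hat w(s)),\qquad K(s)=s\cdot y^*+\tfrac12s\T\Sigma s+O(|s|^3).
\end{equation}

\begin{lem} {\bf The profile as a Legendre transform.}
If $\Sigma$ is invertible, then near $y^*$ the profile of $Y$ is $D(y)=s\cdot y-K(s)$, where $y=\nabla K(s)$. It is analytic, and its Hessian matrix at $y$ is the inverse of that of $K$ at $s$.
\end{lem}

\begin{proof}
Since $J$ has full row rank, $P(w)=y$ has solutions tending to $0$ as $y\to y^*$. The minimizers therefore tend to $0$, and so do their Lagrange multipliers $s$. A minimizer satisfies $F(w,s)=0$, so $w=\hat w(s)$ and $y=\nabla K(s)$. This gives the formula. By \eqref{Kj}, $\nabla K$ has an analytic local inverse, and differentiating the formula shows that this inverse is $\nabla D$.
\end{proof}

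\head{Three known tools.}
We write $\Zp$, $\Qp$ and $\Fp$ for the $p$-adic integers, the $p$-adic numbers and the field with $p$ elements.

\begin{lem} {\bf Embedding.} {\rm (Cassels, 1976).}
Let a finite set of nonzero elements be given in a finitely generated field of characteristic zero. For infinitely many primes $p$, the field has an embedding into $\Qp$ that maps these elements to units of $\Zp$.
\end{lem}

\begin{lem} {\bf Holonomic integrals.} {\rm (Bernstein, 1972; see Coutinho, 1995, Chapters 10 and 18).}
Let $f$ be a complex polynomial in $w$ and $t=(t_1,\dots,t_r)$. The space $\mathbb C[w,t]e^f$, modulo the sum of its images under the derivatives $\partial/\partial w_l$, is a holonomic module over the Weyl algebra in $t$. In particular, for each element $m$ of this quotient, the span of the $t^\alpha\partial_t^\beta m$ with $|\alpha|+|\beta|\le\ell$ has dimension $O(\ell^r)$.
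\end{lem}

The third tool is a formula of Jacobson (1937); see also Katz (1970). Let $\partial$ be a derivation of a commutative ring of characteristic $p$, and let $h$ be an element of this ring. In the ring obtained by adjoining $\partial$, with the rule $\partial g-g\partial=\partial(g)$,
\begin{equation}\label{jac}
 (\partial+h)^p=\partial^p+h^p+\partial^{p-1}(h).
\end{equation}

\head{From an independence to a differential equation.}
Conditional independence is a quadratic constraint on a density. The next lemma derives from it a linear constraint on the moments. The set $c$ may be empty.

\begin{lem} {\bf An equation free of the second variable.}
Let $c=\{3,\dots,n\}$ and $1\ci2\mid c$. Then $AM=0$ for some nonzero operator
\begin{equation}\label{op}
 A=\sum_js_1^j\,q_j(\partial_1,\partial_3,\dots,\partial_n)
\end{equation}
with finitely many real polynomials $q_j$.
\end{lem}

\begin{proof}
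Apply Lemma 4 with $t=(t_1,t_c)$, so that $r=n-1$, and with
\[
 f=\mathrm i(t_1P_1+t_c\cdot P_c)-\tfrac12|w|^2 .
\]
For real $t$, integration over $w$ annihilates derivatives in $w$ and commutes with the operators in $t$. It maps $e^f$ to a multiple of the characteristic function of $(Y_1,Y_c)$. The number of operators $t_1^j\partial_t^\beta$ with $j+|\beta|\le\ell$ grows like $\ell^n$. So a nontrivial linear combination of them annihilates this function. That is, for complex polynomials $q_j$, not all zero, and
\[
 X(t_1)=\sum_j(\mathrm it_1)^jq_j(Y_1,Y_c)\,e^{\mathrm it_1Y_1},
\]
we have $\E\{X(t_1)e^{\mathrm it_c\cdot Y_c}\}=0$ for all real $t_1,t_c$.

By uniqueness of Fourier transforms, $\E\{X(t_1)\mid Y_c\}=0$ almost surely. By the assumed independence, also $\E\{X(t_1)\mid Y_2,Y_c\}=0$. Hence
\[
 \E\{X(t_1)\,e^{\mathrm i(t_2Y_2+t_c\cdot Y_c)}\}=0\qquad\text{for all real }t_1,t_2,t_c .
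\]
All moments are finite, so the left-hand side is smooth. Its Taylor series at zero, with $s=\mathrm it$, is $AM$. Since $M$ is real, the real or the imaginary part of $A$ has the required properties.
\end{proof}

\head{Denominators of the moment series.}
Now let $p$ be an odd prime and let $P$ have coefficients in $\Zp$. We read $\E$ as the linear map that assigns to each monomial in $w$ its Gaussian moment, which is an integer. The formal definitions above then give $M\in\Qp[[s]]$ and $K\in\Zp[[s]]$. With $s^p=(s_1^p,\dots,s_n^p)$, put
\[
 H=\sum_{e\ge1}p^{-e}K(s^{p^e}),\qquad
 h_j=\partial_jH=\sum_{e\ge1}s_j^{p^e-1}K_j(s^{p^e})\ \in\Zp[[s]].
\]
The form of $H$ is modelled on the Artin--Hasse exponential. Modulo $p$, since $(p-1)!\equiv-1$,
\[
 h_j^p\equiv\sum_{e\ge2}s_j^{p^e-p}K_j(s^{p^e}),\qquad
 \partial_j^{p-1}(h_j)\equiv-\sum_{e\ge1}s_j^{p^e-p}K_j(s^{p^e}).
\]
So \eqref{jac} gives the congruences of operators
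\begin{equation}\label{twist}
 (\partial_j\pm h_j)^p\equiv\partial_j^p\mp K_j(s^p)\pmod p .
\end{equation}

\begin{lem} {\bf Removing the denominators.}
All coefficients of total degree less than $p^2$ in the series $U=e^HM$ belong to $\Zp$.
\end{lem}

\begin{proof}
Let $\acal=\Zp[w][[s]]$ be the ring of power series in $s$ whose coefficients are polynomials in $w$ over $\Zp$. Define, coefficient by coefficient,
\[
 \langle g\rangle=\E(g\,e^{s\cdot P}),\qquad \mcal=\{\langle g\rangle:g\in\acal\}\subseteq\Qp[[s]].
\]
Then $\mcal$ is a $\Zp[[s]]$-module that contains $M$, and all its elements have constant terms in $\Zp$. It is closed under $\partial_j$, because $\partial_j\langle g\rangle=\langle(\partial_j+P_j)g\rangle$. We show that
\begin{equation}\label{key}
 \{\partial_j^p-K_j(s^p)\}\,\mcal\subseteq p\,\mcal .
\end{equation}

Write $d_l=\partial/\partial w_l$. Gaussian integration by parts gives $\langle(d_l-F_l)g\rangle=0$ for all $g\in\acal$, and hence $\langle(d_l-F_l)^pg\rangle=0$. A $p$-th derivative maps $\acal$ into $p\acal$. As $F_l=d_l(\frac12|w|^2-s\cdot P)$, we also have $d_l^{p-1}(F_l)\in p\acal$. So by \eqref{jac},
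\begin{equation}\label{Fp}
 \langle F_l^p\,g\rangle\in p\,\mcal\qquad\text{for all }g\in\acal .
\end{equation}

Next, $F(w,s)=F(w,s)-F(\hat w,s)=C(w-\hat w)$ for a matrix $C$ over $\acal$ that equals the identity at $s=0$. Such a matrix is invertible over $\acal$. Thus the $F_l$ generate the same ideal as the $w_l-\hat w_l$. By \eqref{Kj}, this ideal contains $P_j(w)-K_j(s)$, say $P_j-K_j=\sum_lg_lF_l$. Taking $p$-th powers gives
\[
 P_j^p-K_j(s^p)\equiv\sum_lg_l^pF_l^p\pmod{p\acal}.
\]
Since $\partial_j$ commutes with $P_j$, we have $(\partial_j+P_j)^pg\equiv P_j^pg$ modulo $p\acal$. Together with \eqref{Fp}, this proves \eqref{key}.

Now consider $e^H\mcal$. For $m\in\mcal$, we have $\partial_j(e^Hm)=e^H(\partial_j+h_j)m$. So $e^H\mcal$ is closed under $\partial_j$ and, by \eqref{twist} and \eqref{key}, under $\partial_j^p/p$. For $k<p^2$, the number $k!$ is $p^{\lfloor k/p\rfloor}$ times a unit. Hence $\partial^\alpha U/\alpha!$ lies in $e^H\mcal$ for $|\alpha|<p^2$. Its constant term is the coefficient of $s^\alpha$ in $U$, and it lies in $\Zp$ because $H(0)=0$.
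\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $P$ and $\tilde P$ have the same moment series. By \eqref{Kj} and Lemma 2, it suffices to show that $K=\tilde K$. Otherwise, let $\delta\ne0$ be a coefficient of $K-\tilde K$ of lowest degree $\ell\ge1$. By Lemma 3, embed the field generated by the coefficients of $P$ and $\tilde P$ into $\Qp$, for an odd $p>\ell$, so that $\delta$ and all nonzero coefficients of the two maps become units.

The series $U$ and $\tilde U$ have constant term 1. So by Lemma 6, $U/\tilde U=e^{H-\tilde H}$ has coefficients in $\Zp$ in degrees below $p^2$. But its lowest nonconstant terms are those of $(K-\tilde K)(s^p)/p$. They have degree $\ell p<p^2$ and include the coefficient $\delta/p$, a contradiction.
\end{proof}

\head{From the differential equation to a vanishing minor.}
In characteristic $p$, the operator \eqref{op} has a left multiple in which all variables commute. This is its reduced norm, and we need a bound on its degree. Let $\wcal$ be the algebra over $\Fp$ generated by $x,\partial$ and $\theta=(\theta_3,\dots,\theta_n)$, where $\partial x-x\partial=1$ and all other pairs commute.

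\begin{lem} {\bf A central multiple.}
Let $A\in\wcal$ be nonzero, of total degree at most $d$. Then there is $B\in\wcal$ with
\[
 BA=\sum_\gamma\theta^\gamma N_\gamma(x^p,\partial^p,\theta_3^p,\dots,\theta_n^p),
\]
where $0\le\gamma_j<p$ and the $N_\gamma$ are polynomials of degree at most $d$, not all zero.
\end{lem}

\begin{proof}
Let $S$ and $T$ be the matrices of multiplication by $z$ and of $d/dz$ on $\Fp[z]/(z^p)$. Then $TS-ST=I$ and $S^p=T^p=0$. Mapping $x$ to $\xi I+S$, $\partial$ to $\zeta I+T$ and $\theta_j$ to $\theta_jI$ defines a homomorphism $\rho$ of $\wcal$ into the $p\times p$ matrices over $\Fp[\xi,\zeta,\theta]$. For each nonzero element of $\wcal$, the part of highest degree in its image is a nonzero polynomial times $I$. So $\rho$ is injective, and $\det\rho(A)$ is nonzero, of degree at most $pd$.

The derivatives of $\rho(A)$ with respect to $\xi$ and $\zeta$ are the commutators $[T,\rho(A)]$ and $-[S,\rho(A)]$. By Jacobi's formula for the derivative of a determinant, the characteristic polynomial of $\rho(A)$ has zero derivatives in $\xi$ and $\zeta$. Its coefficients are therefore polynomials in $\xi^p$, $\zeta^p$ and $\theta$. Since $\rho(x^p)=\xi^pI$ and $\rho(\partial^p)=\zeta^pI$, the Cayley--Hamilton theorem gives $B\in\wcal$ with $\rho(BA)=\det\rho(A)\,I$. Collecting the powers of $\theta$ by their residues modulo $p$ gives the stated form.
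\end{proof}

The bound $d$ does not depend on $p$. This is what allows us to return to characteristic zero.

\begin{prop} {\bf A vanishing minor.}
Let $c=\{3,\dots,n\}$, let $\Sigma_{cc}$ be invertible, and let $1\ci2\mid c$. Then the minor of the Hessian matrix of $K$ with rows $1,c$ and columns $2,c$ vanishes for all $s$ near zero.
\end{prop}

\begin{proof}
Subtracting $y^*$ from $P$ does not change the Hessian matrix, so let $P(0)=0$. Then $K_j(0)=0$ for all $j$. The minor in question is the Jacobian determinant of the $n$ analytic functions
\begin{equation}\label{list}
 s_1,\ K_1(s),\ K_3(s),\ \dots,\ K_n(s).
\end{equation}
Suppose that it does not vanish identically. Then the image of \eqref{list} contains an open set, and these functions satisfy no nonzero polynomial relation.

{\em Choice of the prime.}
Take $A$ from Lemma 5, and let $d$ be its total degree. The monomials of degree at most $d$ in the functions \eqref{list} are linearly independent. For some $L$, so are their Taylor polynomials of degree $L$. Let $\Delta\ne0$ be a maximal minor of the matrix of these Taylor coefficients.

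By Lemma 3, embed the field generated by the coefficients of $P$ and $A$ into $\Qp$, with $p>\max(d,L+3n)$, so that $\Delta$, $\det\Sigma_{cc}$ and all nonzero coefficients of $P$ and $A$ become units. The identity $AM=0$ is preserved, and $A$ remains nonzero modulo $p$. Since $\Delta$ is a unit:
\begin{itemize}
\item[$(*)$] substituting the series \eqref{list}, reduced modulo $p$, into a nonzero polynomial over $\Fp$ of degree at most $d$ gives a series with a nonzero term of degree at most $L$.
\end{itemize}

{\em The equation modulo $p$.}
Let $V=\Fp[[s]]$, $t=s^p$ and $R_0=\Fp[[t]]$, and let $\mathfrak m$ be the maximal ideal of $R_0$. Then $V$ is a free $R_0$-module of rank $p^n$. The operators $\partial_j-h_j$ on $V$ are $R_0$-linear, and they commute because $\partial_jh_k=\partial_kh_j$. So $\wcal$ acts $R_0$-linearly on $V$ by
\[
 x\mapsto s_1,\qquad\partial\mapsto\partial_1-h_1,\qquad\theta_j\mapsto\partial_j-h_j\quad(j\in c).
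\]
As $\partial_j^p$ vanishes on $V$, \eqref{twist} shows that $x^p$, $\partial^p$ and $\theta_j^p$ act as multiplication by $t_1$, $K_1(t)$ and $K_j(t)$.

Since $M=e^{-H}U$, the series $U$ is annihilated by the operator obtained from $A$ by replacing each $\partial_j$ by $\partial_j-h_j$. This operator lowers degrees by at most $d$. Let $\bar U\in V$ be the part of $U$ of degree below $p^2$, reduced modulo $p$, which is possible by Lemma 6. Regarding $A$ as an element of $\wcal$, we find that $A\bar U$ contains only monomials $s^\alpha$ with $|\alpha|\ge p^2-d$. For these, $\sum_j\lfloor\alpha_j/p\rfloor\ge p-n-1$. Hence $A\bar U\in\mathfrak m^{p-n-1}V$. Applying the element $B$ of Lemma 7 gives
\begin{equation}\label{small}
 \Lambda\bar U\in\mathfrak m^{p-n-1}V,\qquad\Lambda=\sum_\gamma n_\gamma\theta^\gamma,
\end{equation}
where $n_\gamma=N_\gamma(t_1,K_1(t),K_3(t),\dots,K_n(t))\in R_0$. By $(*)$, some $n_\gamma$ has order at most $L$ in $t$. Also $\bar U\notin\mathfrak mV$, because its constant term is 1.

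{\em A free module.}
Since $\Sigma_{cc}$ is invertible modulo $p$, the series $t_1,t_2,K_3(t),\dots,K_n(t)$ form a coordinate system of $R_0$. Therefore
\[
 R=R_0[\theta]\big/\big(\theta_j^p-K_j(t):j\in c\big)=\Fp[[t_1,t_2,\theta_3,\dots,\theta_n]].
\]
This ring acts on $V$ and is free of rank $p^{n-2}$ over $R_0$. The series $h_j$ lie in $\mathfrak mV$, as $K_j(0)=0$. So on $V/\mathfrak mV=\Fp[s]/(s_1^p,\dots,s_n^p)$, the element $\theta_j$ acts as $\partial_j$. This quotient is thus generated over $R$ by the $p^2$ monomials
\[
 s_1^is_2^k(s_3\cdots s_n)^{p-1},\qquad0\le i,k<p .
\]
By Nakayama's lemma, they generate $V$. The resulting surjection $R^{p^2}\to V$ is a map between free $R_0$-modules of the same rank $p^n$, so it is an isomorphism.

{\em Comparison of orders.}
Give $t_1,t_2$ the weight 1 and each $\theta_j$ the weight $1/p$. For an element of $R$, let $\ord$ be the least weight of its monomials. For an element of $V=R^{p^2}$, take the minimum over its coordinates. Then $\ord(\Lambda\bar U)=\ord\Lambda+\ord\bar U$. On $R_0$, $\ord$ is the usual order in $t$.

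The terms $n_\gamma\theta^\gamma$ for different $\gamma$ have no monomial in common, so $\ord\Lambda\le L+n-2$. The only monomials of $R$ outside $\mathfrak mR$ are the $\theta^\gamma$ with all $\gamma_j<p$, so $\ord\bar U\le n-2$. With \eqref{small},
\[
 p-n-1\ \le\ \ord(\Lambda\bar U)\ \le\ L+2n-4 .
\]
This contradicts $p>L+3n$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
For $(i)$, let $i\in a$ and $k\in b$, so that $i\ci k\mid c$. Apply Proposition 1 to the polynomial vector $(Y_i,Y_k,Y_c)$ at $s=0$. By \eqref{Kj}, the minor is $\det\Sigma_{cc}\cdot\Sigma_{ik|c}$. Hence $\Sigma_{ik|c}=0$.

For $(ii)$, weak union gives $i\ci k\mid o\setminus\{i,k\}$ for all $i\in a$ and $k\in b$. By Proposition 1, applied to $Y_o$, the $(i,k)$ cofactor of the Hessian matrix of $K$ vanishes near zero. By Lemma 2, $\partial^2D_o/\partial y_i\partial y_k=0$ near $y_o^*$ for all these pairs. Integrating over a small box gives the decomposition.
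\end{proof}

\section{Discussion}

Linear Gaussian systems have served as a pattern for tracing dependences in general sequences of regressions. For polynomial regressions, we have shown that conclusions drawn from this pattern are valid. Each dependence of the linear companion is a dependence of the generated distribution, and each coefficient identified in the linear system remains identified at the reference point. Faithfulness of the companion is a sufficient condition for a traceable regression. It can be checked from the regression equations, and by Theorem 1 it is a condition on the distribution itself.

The results concern exact distributions. By Section 4, no lower bound for the strength of a dependence holds uniformly in the degree, and the proof of Theorem 1 does not supply an estimator. Discrete responses are not covered.

Some questions remain. One is to find explicit bounds for a given degree. Another is to add to the decomposition of the profile further conditions that make it sufficient for independence. Finally, Gaussian random slopes cannot produce an independence that the companion lacks, but we have not decided whether such a slope on every arrow of a directed acyclic graph removes all path cancellations.

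\renewcommand\refname{\normalsize References.}
\begin{thebibliography}{99}\small\itemsep0pt

\bibitem{a1} Bernstein, I.N. (1972). The analytic continuation of generalized functions with respect to a parameter. \textit{Funct. Anal. Appl.} \textbf{6}, 273--285.

\bibitem{a2} Bitoun, T. (2019). On the $p$-supports of a holonomic $\mathcal D$-module. \textit{Invent. Math.} \textbf{215}, 779--818.

\bibitem{a3} Boeken, P., Forr\'e, P. and Mooij, J.M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

\bibitem{a4} Cassels, J.W.S. (1976). An embedding theorem for fields. \textit{Bull. Austral. Math. Soc.} \textbf{14}, 193--198.

\bibitem{a5} Chen, S., Li, J., Li, Y. and Zhang, A.R. (2023). Learning polynomial transformations via generalized tensor decompositions. In: \textit{Proc. 55th ACM Symp. Theory of Computing}.

\bibitem{a6} Coutinho, S.C. (1995). \textit{A primer of algebraic D-modules}. Cambridge University Press, Cambridge.

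\bibitem{a7} Derksen, H., van den Essen, A. and Zhao, W. (2017). The Gaussian moments conjecture and the Jacobian conjecture. \textit{Israel J. Math.} \textbf{219}, 917--928.

\bibitem{a8} Drton, M., Henckel, L., Hollering, B. and Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

\bibitem{a9} van den Essen, A., Wright, D. and Zhao, W. (2011). On the image conjecture. \textit{J. Algebra} \textbf{340}, 211--224.

\bibitem{a10} Jacobson, N. (1937). Abstract derivation and Lie algebras. \textit{Trans. Amer. Math. Soc.} \textbf{42}, 206--224.

\bibitem{a11} Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \textit{Characterization problems in mathematical statistics}. Wiley, New York.

\bibitem{a12} Katz, N.M. (1970). Nilpotent connections and the monodromy theorem: applications of a result of Turrittin. \textit{Publ. Math. IH\'ES} \textbf{39}, 175--232.

\bibitem{a13} Kontsevich, M. (2009). Holonomic $\mathcal D$-modules and positive characteristic. \textit{Japan. J. Math.} \textbf{4}, 1--25.

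\bibitem{a14} Laha, R.G. (1956). On the stochastic independence of two second-degree polynomial statistics in normally distributed variates. \textit{Ann. Math. Statist.} \textbf{27}, 790--796.

\bibitem{a15} Malicet, D., Nourdin, I., Peccati, G. and Poly, G. (2016). Squared chaotic random variables: new moment inequalities with applications. \textit{J. Funct. Anal.} \textbf{270}, 649--670.

\bibitem{a16} Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In: \textit{Proc. 11th Conf. UAI}, 411--418.

\bibitem{a17} Pe\~na, J.M. (2007). Reading dependencies from polytree-like Bayesian networks. In: \textit{Proc. 23rd Conf. UAI}, 303--309.

\bibitem{a18} Pe\~na, J.M. (2013). Reading dependencies from covariance graphs. \textit{Int. J. Approx. Reason.} \textbf{54}, 216--227.

\bibitem{a19} Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. \textit{Ann. Statist.} \textbf{30}, 962--1030.

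\bibitem{a20} Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. \textit{J. Mach. Learn. Res.} \textbf{18}(148), 1--29.

\bibitem{a21} Spirtes, P., Glymour, C. and Scheines, R. (1993). \textit{Causation, prediction and search}. Springer, New York.

\bibitem{a22} Vollmer, S., Bazaluk, B., Markham, A., Reisach, A.G., Gresele, L. and Weichwald, S. (2026). Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099.

\bibitem{a23} Wermuth, N. (2012). Sequences of regressions and their dependences. arXiv:1110.1986. Published as: Traceable regressions. \textit{Int. Statist. Review} \textbf{80}, 415--438.

\bibitem{a24} Wright, S. (1934). The method of path coefficients. \textit{Ann. Math. Statist.} \textbf{5}, 161--215.

\end{thebibliography}

\end{document}
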